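# The exact convergence range of a fixed-point iteration with pentadiagonal beam matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order finite differences for the beam equation $\phi''''=Ke^{-\phi}$ lead to the iteration $u^{\ell}=h^4KA^{-1}\exp(-u^{\ell-1})$, where $A$ is an $n\times n$ near Toeplitz pentadiagonal matrix. Known norms of $A^{-1}$ guarantee convergence for $K$ up to about $8$ in the clamped-free case and about $384$ in the clamped-clamped case. For both cases and every $n\ge5$, we determine the exact range. There is exactly one load $K_*$ at which the Jacobian at the solution has spectral radius one. The iteration converges from every starting vector if $0<K\le K_*$, and from almost no starting vector if $K>K_*$. Moreover, $K_*\ge(e+\varepsilon)h^{-4}\lambda_{\min}(A)$, with $\varepsilon>0$ independent of $n$.

**Keywords.** pentadiagonal matrices, total nonnegativity, finite difference, nonlinear beam equation, fixed point method, sharp threshold

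## 1 Introduction

Finite difference approximations of fourth-order equations produce pentadiagonal matrices. For nonlinear equations, the inverses of these matrices govern the simplest iterative solvers. Explicit inverses of many band Toeplitz matrices are collected in [4]. Kurmanbek, Erlangga and Amanbek obtained inverse formulas and norm bounds for near Toeplitz matrices with five [1], seven [2] and three [3] diagonals.

We consider the problem of [1], a beam under Grob's swelling pressure:
$$\phi''''=Ke^{-\phi}\ \text{ in }(0,1),\qquad K>0,$$
with one of two sets of boundary conditions.

1. Clamped-free (CF): $\phi(0)=\phi'(0)=\phi''(1)=\phi'''(1)=0$.
2. Clamped-clamped (CC): $\phi(0)=\phi'(0)=\phi(1)=\phi'(1)=0$.

Throughout, $n\ge5$ and $h=1/N$, where $N=n$ for CF and $N=n+1$ for CC. The discrete system and the iteration are
$$Au=h^4K\exp(-u),\tag{1}$$
$$u^{\ell}=\Psi(u^{\ell-1}),\qquad \Psi(y)=h^4KA^{-1}\exp(-y).\tag{2}$$
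The rows of $A\in\mathbb R^{n\times n}$ carry the stencil $(1,-4,6,-4,1)$, truncated at the edges, with these exceptions. In both cases $a_{11}=7$. For CC also $a_{nn}=7$. For CF the last two rows end in $(1,-4,5,-2)$ and $(2,-4,2)$.

It is proved in [1] that $A^{-1}$ has positive entries and that (2) converges when $h^4K\|A^{-1}\|_p<1$, $p\in\{1,2,\infty\}$. Theorems 2.4 and 3.3 there give
$$\|A^{-1}\|_1=\frac{N^4-N^2}{8},\quad \|A^{-1}\|_\infty=\frac{N^4+N^2}{8}\ \ \text{(CF)},\qquad \|A^{-1}\|_p\le\frac{N^2(N^2+8)}{384}\ \ \text{(CC)}.$$
As $h\to0$, these yield the ranges $K<8$ and $K<384$. Convergence at a larger load was observed numerically in [1].

Work on random graphs gives more. The scalar map $y\mapsto ce^{-y}$ is globally convergent exactly for $0<c\le e$, which is the cutoff of Karp and Sipser [5]. Gamarnik, Nowicki and Świrszcz [6, Theorem 4] proved global convergence for positive operators of sup norm below $e$, and the same condition appears in [7]. For (2) it reads $h^4K\|A^{-1}\|_\infty<e$. The potential-function method of Sinclair, Srivastava, Štefankovič and Yin [8] can be adapted to replace the norm by the spectral radius (see Remark 5.6). This gives convergence for
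$$K<e\lambda,\qquad \lambda:=h^{-4}\lambda_{\min}(A),\tag{3}$$
which is the widest range that we know how to obtain from earlier methods.

In this paper we give a necessary and sufficient condition. Let $u$ be the solution of (1), and let $\rho(K)$ be the spectral radius of $h^4KA^{-1}\operatorname{diag}(e^{-u})$. Theorem 5.4 shows that
$$\text{(2) converges from every }u^0\in\mathbb R^n\iff\rho(K)\le1\iff K\le K_*,$$
where $K_*$ is the unique root of $\rho(K)=1$. It also gives the exact worst-case asymptotic rate for $K<K_*$. Theorem 5.5 shows that $K_*$ exceeds the bound in (3) by a factor that stays away from one as $n$ grows.

For interval maps, local stability often implies global stability through a negative Schwarzian derivative [9]. Here we use the symmetry of the linearized problem and the total nonnegativity of the inverse. The latter is a classical tool for beams [10]. The reduction to 2-cycles, and the idea of using symmetry to exclude them, appear in [6].

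Section 2 contains the facts common to both matrices. Sections 3 and 4 prove two estimates for CF and CC, respectively. Section 5 derives the convergence theorem from them. Sections 6 and 7 give numerical illustrations and concluding remarks.

## 2 The inverse matrices and the linearized iteration

Products, quotients, functions and inequalities of vectors are understood entrywise.

For CF let $m=n$ and $\widetilde A=A$. For CC let $m=\lfloor N/2\rfloor$, identify a symmetric vector ($y_i=y_{N-i}$) with its first $m$ entries, and let $\widetilde A$ be the restriction of $A$ to symmetric vectors. Put $w_i=1$, except that $w_m=\frac12$ for CF and for CC with even $N$. Let $W=\operatorname{diag}(w_i)$ and $(\Delta y)_i=y_i-y_{i-1}$, with $y_0=0$. Comparing rows gives
$$W\widetilde A=\Delta^{T}T\Delta.\tag{4}$$
Here $T=\operatorname{tridiag}_m(-1,2,-1)$, except that $T_{11}=3$ and
$$T_{mm}=1\ \text{(CF)},\qquad T_{mm}=2\ \text{(CC, $N$ odd)},\qquad T_{mm}=3\ \text{(CC, $N$ even)}.$$
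The matrix $T$ is positive definite. Set $G=h^4\widetilde A^{-1}$.

**Lemma 2.1.** *All minors of $G$ are nonnegative, and $G>0$. The matrix $(W\widetilde A)^{-1}$ is symmetric, with entries*
$$\frac{3ij^2+j-j^3}{6}\ \ \text{(CF)},\qquad \frac{3ij^2+j-j^3}{6}-\frac{i^2j^2}{2N}\ \ \text{(CC)},\qquad j\le i.\tag{5}$$

*Proof.* The Cholesky factor of $T$ and the matrix $\Delta$ are bidiagonal, with positive diagonal and negative subdiagonal. Their inverses are therefore products of nonnegative bidiagonal matrices. By (4) and the Cauchy–Binet formula, the minors of $G$ are nonnegative. Also $T^{-1}>0$, so $G>0$.

For CF we have $(T^{-1})_{ij}=\min(i,j)-\frac12$. Summation in both indices gives the first formula, which is [1, Theorem 2.1]. The Sherman–Morrison formula for the change in $T_{mm}$ subtracts $(i^2/2)(j^2/2)/(N/2)$. ∎

For a positive vector $y$, write $\hat y=y/y_m$.

**Lemma 2.2.** *Let $f,f'>0$, $y=Gf$ and $y'=Gf'$.*

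*(i) $y_i$ is increasing and $y_i/i^2$ is nonincreasing.*

*(ii) If $f'/f$ is nondecreasing, then so is $y'/y$, and hence $\hat y'\le\hat y$.*

*(iii) $G_{im}/G_{mm}\le\hat y_i\le G_{i1}/G_{m1}$.*

*Proof.* The vector $d=\Delta y$ satisfies $Td>0$, so $d>0$. With $d_0=-d_1$, the first $m-1$ rows say that $d_0,\dots,d_m$ is concave. Its piecewise linear interpolant vanishes at $\frac12$, so $d_i/(2i-1)$ is nonincreasing. Summation gives (i). Parts (ii) and (iii) follow from the nonnegativity of the $2\times2$ minors of $G$ and the Cauchy–Binet formula. ∎

In both cases, $A$ becomes symmetric positive definite after a positive row scaling (see (4) and [1, Section 3]). Thus (1) is the critical point equation of a coercive function with positive definite Hessian. It has a unique solution $u$, which is positive, smooth in $K$, and symmetric for CC. By Lemma 2.2, $U:=u_m$ is its largest entry. Define
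$$J=KG\operatorname{diag}(e^{-u}),\qquad \langle f\rangle=\sum_{i=1}^m w_ie^{-u_i}f_i .$$
Then $J\mathbf 1=u$, and $J$ is self-adjoint and positive definite for the inner product $\langle fg\rangle$. Its largest eigenvalue is $\rho(K)$, since for CC the Perron vector of the full matrix is symmetric. Consequently,
$$\rho(K)\le1\ \Longrightarrow\ Q(f,g):=\langle f\,(J^{-1}g-g)\rangle\ \text{ is symmetric positive semidefinite.}\tag{6}$$

Call $y$ *admissible* if $y=Jf$, where $f$ is positive and nondecreasing and $f_i/i^2$ is nonincreasing. Both $u$ and the Perron vector of $J$ are admissible. By Lemma 2.2(ii), every admissible $y$ satisfies
$$\hat y\le\hat u.\tag{7}$$

We need two estimates under the assumption $\rho(K)\le1$. The first bounds $U$. Let $F(s)=s(s-1)e^{-s}$. The inequality $Q(u,u)\ge0$ reads
$$\sum_{i=1}^m w_iF(u_i)\le0.\tag{8}$$
The function $F$ is convex on $[0,1]$ and concave on $[1,4]$. Its minimum, attained at $(3-\sqrt5)/2$, exceeds $-0.162$.

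**Lemma 2.3.** *If $r,s\in(0,4]$ and $r+s\ge2$, then $F(r)+F(s)\ge0$, with equality only for $r=s=1$. Moreover, $\rho(K)\le1$ implies $U\le4$.*

*Proof.* For the first claim it suffices to consider $r=1-\delta<1$. By concavity, $F(s)\ge\min\{F(1+\delta),F(4)\}$. Now $F(4)>0.2$, and $F(1+\delta)+F(1-\delta)>0$ because $(1+\delta)/(1-\delta)>e^{2\delta}$.

Suppose that $U>4$, and let $k$ be the first index with $u_k>4$. For $1\le i<k$, Lemma 2.2(i) gives $u_i+u_{k-i}\ge u_k/2>2$. The terms of (8) with $i<k$ therefore have a nonnegative sum. The remaining terms are positive, a contradiction. ∎

The second estimate concerns a fixed test function. On $[0,1]$ let
$$L(t)=\min\{t-\tfrac13,\ \tfrac13,\ 2(1-t)\},$$
$$P(t)=\begin{cases}-e^{2.4t}\min\{0.0194,\ 0.15(\tfrac13-t)\},&t\le\frac13,\\ tL(t),&t\ge\frac13.\end{cases}$$
On $[0,\frac13]$ we have $te^{-2.4t}\le e^{-0.8}/3<0.15$. The maximum of $t(\frac13-t)e^{-2.4t}$ there is $0.01936\ldots$, attained at $t=(2.8-\sqrt{4.64})/4.8$. Hence
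$$P(t)\le tL(t),\qquad 0\le t\le1.\tag{9}$$
We shall show that $P$ has a positive average on suitably normalized admissible vectors.

## 3 The case of clamped-free boundary conditions

In this section $x_i=ih$, and we drop the index when convenient.

**Lemma 3.1.** *Every admissible $y$ satisfies*
$$\max\{\tfrac13+1.15(x-\tfrac12),\ \tfrac12(3x-1)\}\le\hat y\le x.$$
*Moreover, $2.4\,\hat u\ge3x-0.66$.*

*Proof.* By (5), the normalized first column of $G$ is $x$. The normalized last column is a convex combination of $x$ and $(3x^2-x^3)/2$, and both are at least $(3x-1)/2$. Lemma 2.2(iii) gives $(3x-1)/2\le\hat y\le x$.

Summation in (5) gives
$$24\,G\mathbf 1=6x^2-4x^3+x^4+h^2(4x-x^2),$$
$$360\,G(x^2)=(45x^2-20x^3+x^6)+h^2(20x+45x^2-10x^3-5x^4)+h^4(10x+4x^2).$$

We have $y=G(Ke^{-u}f)$ with $e^{-u}f/x^2$ nonincreasing. By Lemma 2.2(ii), $\hat y$ is at least the normalization of $G(x^2)$. This is a convex combination of the three bracketed polynomials divided by $26$, $50$ and $14$. We compare each with the line $\frac13+1.15(x-\frac12)$.

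The first is convex, with value $0.3371\ldots$ and slope $1.161\ldots$ at $x=\frac12$. Its tangent there lies above the line for $x\ge0.2$, and the line is negative for $x<0.2$. The other two are at least $(2x+3x^2)/5$, which exceeds the line by $0.6x^2-0.75x+\frac{29}{120}>0$.

In the same way, $\hat u$ is at least the normalization of $G\mathbf 1$, and hence at least $(6x^2-4x^3+x^4)/3$. With $s=1-x$,
$$2.4\,\hat u-(3x-0.66)\ge0.8s^4-0.2s+0.06\ge0.06-0.15\cdot16^{-1/3}>0.\qquad∎$$

The next lemma lets us treat all $n\ge5$ at once.

**Lemma 3.2.** *Let $\Lambda$ be continuous and piecewise linear on $[0,1]$, with $\Lambda(0)=-M<0$. If the downward jumps of its slope total at most $20M$, then*
$$h\sum_{i=1}^n w_i\Lambda(x_i)\ge\int_0^1\Lambda.$$

*Proof.* The left side is the trapezoidal sum plus $Mh/2$. The trapezoidal rule is exact for linear functions, and it overestimates the integral of $(x-\xi)_+$ by an amount in $[0,h^2/8]$. The difference of the two sides is thus at least $Mh/2-20Mh^2/8$, which is nonnegative for $h\le\frac15$. ∎

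**Theorem 3.3.** *For CF, suppose that $\rho(K)\le1$. Then $U<2.4$, and $\langle P(\hat y)\rangle>0$ for every admissible $y$.*

*Proof.* If $3\le U\le4$, Lemma 3.1 gives $u_i+u_{n-i}\ge2U/3\ge2$. Since $F(u_n)>0$, Lemma 2.3 contradicts (8).

Suppose that $2.4\le U\le3$. Let $F_0$ be the piecewise linear function through
$$(0.56,-0.162),\quad(1,0),\quad(1.5,0.167),\quad(2,0.27),$$
extended by constants. It is nondecreasing. Also $F_0\le F$ on $[0,3]$: use the tangent at $1$ on the convex part and chords on the concave part. Therefore $F(u_i)\ge F_0(3x_i-0.66)$. Lemma 3.2 applies, since the downward jumps total less than $1.11$. As
$$\int_{-0.66}^{2.34}F_0=0.00952>0,$$
we again contradict (8). Hence $U<2.4$.

Put $t=\hat y$. We claim that $e^{-2.4\hat u_i}P(t_i)\ge\Lambda(x_i)$, where
$$\Lambda(x)=\begin{cases}-\min\{0.0194,\ 0.1725(\frac12-x)\},&x\le\frac12,\\ \min\{0.115(x-\frac12),\ \frac1{30},\ 0.18(1-x)\},&x\ge\frac12.\end{cases}$$

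If $t<\frac13$, then $x<\frac12$, and the claim follows from (7) and $\frac13-t\le1.15(\frac12-x)$. If $t\ge\frac13$ and $x\le\frac12$, it follows from the signs.

Let $x\ge\frac12$. By Lemma 3.1,
$$e^{-2.4\hat u}P(t)\ge te^{-2.4x}\min\{1.15(x-\tfrac12),\ \tfrac13,\ 2(1-x)\}.$$
Bound $t$ below by the first line of Lemma 3.1 on $[\frac12,\frac34]$ and by the second on $[\frac34,1]$. Their products with $e^{-2.4x}$ are log-concave, so it suffices to evaluate them at $\frac12,\frac34,\frac56,1$. We obtain $te^{-2.4x}\ge0.1$ on $[\frac12,\frac56]$ and $te^{-2.4x}\ge0.09$ on $[\frac56,1]$. On the first interval, the term $2(1-x)$ can be omitted from the minimum. On the second, it equals the minimum. This proves the claim.

The downward jumps of $\Lambda'$ total $0.3525<20\cdot0.0194$, and
$$\int_0^1\Lambda=\frac1{60}-\frac1{900}\Big(\frac1{0.23}+\frac1{0.36}\Big)-0.0194\Big(\frac12-\frac{0.0194}{0.345}\Big)>0.0001.$$
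By Lemma 3.2, $\sum w_ie^{-2.4\hat u_i}P(t_i)>0$.

To pass to $\langle P(t)\rangle$, we multiply the terms by the increasing factors $q_i=e^{(2.4-U)\hat u_i}$. If $k$ is the first index with $t_k\ge\frac13$, then $q_iP(t_i)\ge q_kP(t_i)$ for all $i$. The sum therefore stays positive. ∎

## 4 The case of clamped-clamped boundary conditions

Here a pairing of the nodes replaces the quadrature. For $1\le i<N-m$, put $i'=N-m-i$. All these nodes have weight one. The only unpaired node is $m$, when $N$ is even.

**Lemma 4.1.** *If $y=Gf$ with $f>0$, then $\hat y_i+\hat y_{i'}\ge1$.*

*Proof.* By Lemma 2.2(iii), it suffices to take for $y$ the last column of $G$. After scaling, $d=\Delta y$ solves $Td=\mathbf 1$.

If $N$ is even, $T$ is centrosymmetric. Thus $d_k=d_{m+1-k}$ and $y_i+y_{m-i}=y_m$.

If $N$ is odd, then $d_k=\frac12(k-m/N)(m+1-k)$, and
$$d_{k+1}-d_{m+1-k}=\tfrac12(1-m/N)(m-2k)\ge0\quad\text{for }k\le m/2.$$
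For $i\le i'$ it follows that
$$y_m-y_{i'}=\sum_{k=1}^{i-1}d_{m+1-k}\le\sum_{k=1}^{i-1}d_{k+1}\le y_i.\qquad∎$$

**Theorem 4.2.** *For CC, suppose that $\rho(K)\le1$. Then $U<2$, and $\langle P(\frac56\hat y)\rangle>0$ for every admissible $y$.*

*Proof.* If $2\le U\le4$, then $u_i+u_{i'}\ge2$. By Lemma 2.3, every pair contributes a nonnegative amount to (8). The contribution containing node $m$ is positive, a contradiction. Hence $U<2$.

Put $t=\frac56\hat y$, and consider a node with $t_i=\frac13-\delta$, $\delta>0$. Lemma 4.1 gives $\frac12+\delta\le t_{i'}\le\frac56$. By (7),
$$u_{i'}-u_i\le U(1-\hat y_i)\le2-2.4t_i.$$
Since $P$ increases on $[\frac13,\frac56]$,
$$e^{-u_i}P(t_i)+e^{-u_{i'}}P(t_{i'})\ge e^{-u_{i'}}\Big(P(\tfrac12+\delta)-e^2\min\{0.0194,\,0.15\delta\}\Big).$$
For $\delta\le\frac16$, we have $P(\frac12+\delta)=(\frac12+\delta)(\frac16+\delta)>1.2\delta>0.15e^2\delta$. For $\delta\ge\frac16$, we have $P(\frac12+\delta)\ge\frac29>0.0194e^2$.

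Thus each negative term of $\langle P(t)\rangle$ is strictly outweighed by its partner. Since $P(t_m)>0$, the sum is also positive when there are no negative terms. ∎

## 5 Convergence of the fixed-point iteration

We now treat both boundary conditions together. The following scalar inequality connects $P$ with the 2-cycles of $\Psi$.

**Lemma 5.1.** *For each $B\in(0,2.4]$ there are $\theta,C>0$ and $\sigma$, with $\sigma^2\le4\theta$, such that*
$$H(a,b):=(a-\sigma b)(e^b-1-a)+\theta b(1-e^{-a}-b)\le-C\,P(b/B)$$
*for all $a\in\mathbb R$ and $0<b\le B$.*

*Proof.* Write $t=b/B$, $E=e^b-1$ and $\beta=E/b$, with $\beta(0)=1$. By (9), it suffices to prove $-H\ge C\,tL(t)$.

**(i) The case $B\le1.5$.** Take $\theta=1$ and $\sigma=0.76B$. Using $e^{-a}\ge e^{-E}(1+E-a)$ and completing the square in $E-a$, we get
$$-H\ge\frac{b^2}{4}\big(4D-(S-\sigma)^2\big),\qquad D=\frac{b-1+e^{-E}}{b},\quad S=\beta-e^{-E}.\tag{10}$$

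We first bound $D$. The function $bD$ and its derivative vanish at $0$, and $(bD)''=b\kappa$ with $\kappa=\beta e^{b-E}$. Since $\beta=\int_0^1e^{bs}ds$, the quantity $(\log\beta)''$ is the variance of a distribution on $[0,1]$, and so is at most $\frac14$. Thus $(\log\kappa)''\le-\frac34$, while $\kappa(0)=1$ and $\kappa'(0)=\frac12$. In particular $\kappa\le e^{1/6}<1.2$, so $D\le b^2/5$.

For $0<c\le1$, the difference $\kappa-c$ is first positive and then negative on $(0,\infty)$. Integrating twice shows that the same holds for $bD-cb^3/6$. A bound $D\ge cb^2/6$ therefore needs checking only at the right endpoint. The values of $bD$ at $1.25$ and $1.5$ are $0.3328\ldots$ and $0.5307\ldots$. Hence
$$D\ge b^2/6\ \ (b\le1.25),\qquad D\ge0.157b^2\ \ (b\le1.5).$$

Next, $S$ is increasing, and the exponential series gives
$$S/b=\tfrac32+\tfrac b6+\tfrac{b^2}{24}+r-D,\qquad 0\le r\le b^3/90\quad(b\le1.5).$$
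Inserting the bounds for $D$, we obtain
$$S\ge1.5b\ \ (b\le1),\qquad S\le1.56b\ \ (b\le1.25),\qquad S\le1.55b\ \ (1.25\le b\le1.5).$$
For the last two bounds, the cubic majorants of $S/b$ have maxima $1.5593\ldots$ at $b=0.739\ldots$ and $1.5498\ldots$ at $b=1.25$.

Put $\Phi=(4D-(S-\sigma)^2)/B^2$. We show that $t\Phi\ge0.36L(t)$.

(a) Let $S\le\sigma$. Then $b<1$, since $S(1)\ge1.5>\sigma$. So $1.5t\le S/B\le0.76$, and
$$t\Phi-0.36(t-\tfrac13)\ge-\tfrac{19}{12}t^3+2.28t^2-0.9376t+0.12 .$$
On $[0,0.51]$ this cubic has its minimum at $t=0.2983\ldots$, where it exceeds $0.001$.

(b) Let $S>\sigma$ and $b\le1.25$. Then $t>0.48$ and
$$t\Phi\ge t\big(\tfrac23t^2-(1.56t-0.76)^2\big).$$
This cubic is concave on $[0.48,1]$. At $0.48,\frac23,\frac56,1$ it exceeds $0.07,\,0.14,\,0.14,\,0.02$, respectively. It therefore lies above $0.36L$.

(c) Let $b>1.25$. Then $t>\frac56$, $S>\sigma$, and
$$t\Phi\ge t\big(0.628t^2-(1.55t-0.76)^2\big).$$
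This cubic is concave on $[\frac56,1]$, exceeds $0.127$ at $\frac56$, and is positive at $1$. It too lies above $0.36L$.

By (10), we may take $C=0.09B^4$.

**(ii) The case $1.5\le B\le2.4$.** Take $\sigma=0$. For $\tau\ge0$, we have the tangent bound $1-e^{-a}\le\gamma+\tau a$, where $\gamma=1-\tau+\tau\log\tau$ and $0\log0=0$. Maximizing over $a$ gives
$$-H/b\ge\Gamma_\tau(b):=\theta(b-\gamma)-\tfrac14b\,(\beta(b)+\theta\tau)^2 .$$
Each $\Gamma_\tau$ is concave on $[0,\infty)$, because $\beta$ has nonnegative Taylor coefficients. For $B_1\le B\le B_2$,
$$3L(b/B)\le Z(b):=\min\{3b/B_1-1,\ 1,\ 6(1-b/B_2)\}.$$

Table 1 specifies $\theta$ and a constant $k$ for three ranges $[B_1,B_2]$. It divides $[0,B_2]$ into intervals on which $Z$ is linear, and gives a value of $\tau$ for each. In every row, $\Gamma_\tau\ge kZ$ at both endpoints, and hence on the whole interval. Thus $-H\ge3kB\,tL(t)$. ∎

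**Table 1.** Endpoint values for Lemma 5.1. The values of $\Gamma_\tau$ are rounded down.

| $[B_1,B_2]$ | $\theta$ | $k$ | interval | $\tau$ | $\Gamma_\tau$ at the ends | $kZ$ at the ends |
|---|---|---|---|---|---|---|
| [1.5, 1.8] | 4.2 | 0.5 | [0, 0.3] | 0.6 | −0.40, −0.16 | −0.5, −0.2 |
| | | | [0.3, 0.5] | 0.5 | −0.19, 0.01 | −0.2, 0 |
| | | | [0.5, 0.75] | 0.4 | 0.01, 0.28 | 0, 0.25 |
| | | | [0.75, 1] | 0.3 | 0.30, 0.55 | 0.25, 0.5 |
| | | | [1, 1.5] | 0.2 | 0.55, 0.54 | 0.5, 0.5 |
| | | | [1.5, 1.8] | 0.1 | 0.66, 0.06 | 0.5, 0 |
| [1.8, 2.1] | 6 | 1.3 | [0, 0.6] | 0.42 | −1.294, 0.03 | −1.3, 0 |
| | | | [0.6, 0.9] | 0.3 | 0.05, 0.73 | 0, 0.65 |
| | | | [0.9, 1.2] | 0.2 | 0.73, 1.38 | 0.65, 1.3 |
| | | | [1.2, 1.75] | 0.12 | 1.33, 1.57 | 1.3, 1.3 |
| | | | [1.75, 2.1] | 0.05 | 1.71, 0.56 | 1.3, 0 |
| [2.1, 2.4] | 8 | 2.1 | [0, 0.7] | 0.38 | −2.02, 0.05 | −2.1, 0 |
| | | | [0.7, 1.4] | 0.2 | 0.14, 2.36 | 0, 2.1 |
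| | | | [1.4, 2] | 0.05 | 2.46, 3.13 | 2.1, 2.1 |
| | | | [2, 2.4] | 0 | 2.89, 0.73 | 2.1, 0 |

**Theorem 5.2.** *If $\rho(K)\le1$, then (2) converges to $u$ for every $u^0\in\mathbb R^n$.*

*Proof.* Since $A^{-1}>0$, the map $\Psi$ reverses order. The even iterates of $0$ increase to a limit $u^-\le u$, and the odd iterates decrease to a limit $u^+\ge u$. These satisfy $\Psi(u^\pm)=u^\mp$, and for CC they are symmetric. Every orbit has $0\le u^2\le\Psi(0)$, so its later terms lie between consecutive iterates of $0$. It suffices to prove that $u^+=u^-$.

The nonnegative vectors $a=u^+-u$ and $b=u-u^-$ satisfy
$$a=J(e^b-\mathbf 1),\qquad b=J(\mathbf 1-e^{-a}).$$
If either is nonzero, both are positive. By Lemma 2.2(i), $a_i$ increases and $a_i/i^2$ does not increase. Since $(1-e^{-s})/s$ decreases, $\mathbf 1-e^{-a}$ has the same two properties. Thus $b$ is admissible.

Let $B=b_m$ for CF and $B=\frac65b_m$ for CC. As $b_m\le U$, Theorems 3.3 and 4.2 give $B<2.4$ and $\langle P(b/B)\rangle>0$. Choose $\theta,\sigma,C$ as in Lemma 5.1. Since $\sigma^2\le4\theta$, (6) gives
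$$0\le Q(a,a)-\sigma Q(b,a)+\theta Q(b,b)=\langle H(a,b)\rangle\le-C\langle P(b/B)\rangle<0,$$
a contradiction. ∎

We next show that stability, once lost, is never regained at a larger load.

**Lemma 5.3.** *If $\rho(K)=1$, then $\rho'(K)>0$.*

*Proof.* Let $z$ be the Perron vector of $J$, with $z_m=1$ for CF and $z_m=\frac56$ for CC. By Theorems 3.3 and 4.2, $\langle P(z)\rangle>0$.

The vector $v=K\,du/dK$ satisfies $v=J(\mathbf 1-v)$. Differentiating the simple eigenvalue $\rho$ gives
$$K\rho'(K)\,\langle z^2\rangle=\langle z^2(1-v)\rangle .$$
By (6) and $Jz=z$,
$$\langle v(1-2v)\rangle=Q(v,v)\ge0,\qquad \langle z(1-2v)\rangle=Q(z,v)=0.$$
With $R(t)=(t^2-\frac1{16})(\frac1{16}+t-t^2)$, we have the identity
$$z^2(1-v)-\Big(\frac z4+\frac v{16}\Big)(1-2v)=2R(z)+\frac18\Big(\frac14-v+4z^2-2z\Big)^2 .$$
Hence $K\rho'(K)\langle z^2\rangle\ge2\langle R(z)\rangle$. It remains to check that $R\ge0.45P$ on $[0,1]$.

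On $[0,\frac14]$ we have $P\le-0.0194$, while
$$-R\le\big(\tfrac5{64}-\tfrac t4\big)\big(\tfrac5{64}+\tfrac{3t}4\big)\le\tfrac{25}{3072}<0.45\cdot0.0194 .$$
On $[\frac14,\frac13]$ we have $R\ge0\ge P$. On $[\frac13,1]$, the quotient $R/t$ is the product of the positive concave factors $t-\frac1{16t}$ and $\frac1{16}+t-t^2$.

- On $[\frac13,\frac23]$, the factors are at least $1.6(t-\frac13)$ and $0.284$.
- On $[\frac23,\frac56]$, the product is log-concave and exceeds $0.15$ at both ends.
- On $[\frac56,1]$, the factors are at least $0.75$ and $1.2(1-t)$.

In each case $R/t\ge0.45L$. ∎

We can now prove the main result.

**Theorem 5.4.** *Let $n\ge5$, and let $A$ be the CF or the CC matrix. The equation $\rho(K)=1$ has exactly one positive root $K_*$, and $\rho(K)-1$ has the sign of $K-K_*$.*

*(i) If $0<K\le K_*$, then (2) converges to the solution $u$ of (1) for every $u^0\in\mathbb R^n$.*

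*(ii) If $0<K<K_*$, then every orbit satisfies $\limsup_\ell\|u^\ell-u\|^{1/\ell}\le\rho(K)$, with equality for $u^0=0$. Moreover, $\rho(K)<K/\lambda\le h^4K\|A^{-1}\|_p$ for $1\le p\le\infty$.*

*(iii) If $K>K_*$, the starting vectors for which (2) converges form a set of Lebesgue measure zero. The orbit of $0$ tends to a cycle of period two.*

*Proof.* Since $e^{-u}<\mathbf 1$, the Perron–Frobenius theorem gives $\rho(K)<K/\lambda$. Also $1/\lambda$ is the spectral radius of $h^4A^{-1}$, so it is at most $h^4\|A^{-1}\|_p$. In particular, $\rho<1$ for small $K$.

From $u\ge Ke^{-U}G\mathbf 1$ we get $U\to\infty$ as $K\to\infty$. By Theorems 3.3 and 4.2, $\rho>1$ for large $K$. Lemma 5.3 now shows that $\rho$ meets the level $1$ exactly once. Part (i) follows from Theorem 5.2.

Consider two orbits that converge to $u$, and let $\delta^\ell$ be the entrywise absolute value of their difference. The mean value theorem gives
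$$\delta^{\ell+1}\le h^4KA^{-1}\operatorname{diag}(e^{-\xi^\ell})\,\delta^\ell,\qquad \xi^\ell\to u,$$
with equality if the starting vectors are comparable in the entrywise order. Let $\omega>0$ be the left Perron vector of $h^4KA^{-1}\operatorname{diag}(e^{-u})$. Then $\omega^T\delta^{\ell+1}\le(\rho+o(1))\,\omega^T\delta^\ell$. For distinct comparable starting vectors,
$$\omega^T\delta^{\ell+1}/\omega^T\delta^\ell\to\rho.\tag{11}$$
Taking one orbit to be constant proves (ii).

If $\rho>1$, then (11) contradicts $\delta^\ell\to0$. The set of convergent starting vectors therefore contains no two distinct comparable points. It is a Borel set that meets each line parallel to a coordinate axis at most once, so it has measure zero. It contains $u>0$, and hence does not contain $0$. The limits $u^\pm$ in the proof of Theorem 5.2 are thus distinct. This proves (iii). ∎

**Theorem 5.5.** *There is an absolute constant $\varepsilon>0$ such that, for all $n\ge5$,*
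$$(e+\varepsilon)\lambda\le K_*<\begin{cases}e^{2.4}\lambda&\text{(CF)},\\ e^{2}\lambda&\text{(CC)}.\end{cases}$$
*Furthermore,*
$$K_*>\frac{12e}{1+2h^2}\ \ \text{(CF)},\qquad K_*>\frac{480e}{1+10h^2+4h^4}\ \ \text{(CC)}.$$

*Proof.* Let $K=K_*$. The upper bounds follow from $1=\rho\ge Ke^{-U}/\lambda$ and Theorems 3.3 and 4.2.

Let $z$ and $g$ be the Perron vectors of $J$ and $G$, with $z_m=1$. We have $\langle zu\rangle=\langle z\,J\mathbf 1\rangle=\langle z\rangle$, so
$$c:=\frac{\langle zu^2\rangle}{\langle zu\rangle}=1+V,\qquad V=\frac{\langle z(u-1)^2\rangle}{\langle z\rangle}>0 .$$
By Lemma 2.2, both $u$ and $g/u$ are nondecreasing. Hence $\langle zu(u-c)\rangle=0$ implies $\langle zg(u-c)\rangle\ge0$. The symmetry of $WG$ and the inequality $1+s\le e^s$ give
$$\lambda\sum w_ig_iz_i=K\langle gz\rangle\le K\langle gz(1+u-c)\rangle\le Ke^{-c}\sum w_ig_iz_i .$$
Thus $K_*\ge e^{1+V}\lambda$.

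We now bound $V$ below. By (5), the first column of $G$ is proportional to $i$ for CF and to $i(N-i)$ for CC. Lemma 2.2 and the bounds on $U$ give $u_i\le8ih$ and $(ih)^2\le z_i\le1$ in both cases. Therefore
$$V\ge0.04\,e^{-0.8}\,h\sum_{i\le N/10}(ih)^2,$$
which is bounded away from zero for $N\ge10$. Since $V>0$ for each of the finitely many smaller $N$, the constant $\varepsilon$ exists.

Finally, $1/\lambda<\operatorname{tr}G$. Summing the diagonal in (5) with the weights $w_i$ gives $\operatorname{tr}G=(1+2h^2)/12$ for CF. For CC it gives $(1+10h^2+4h^4)/480$ when $N$ is even, and $(1+10h^2-11h^4)/480$ when $N$ is odd. ∎

**Remark 5.6.** The criterion (3) uses only positivity. In the spirit of [8], put $\delta=(\sqrt{u^+}-\sqrt{u^-})^2$. The triangle inequality in a weighted $\ell^2$ norm and the Lipschitz constant $e^{-1/2}$ of $s\mapsto e^{-s^2/2}$ give
$$\delta\le KG\big(e^{-u^-/2}-e^{-u^+/2}\big)^2\le (K/e)\,G\delta .$$
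This forces $\delta=0$ when $K<e\lambda$.

By contrast, Theorem 5.2 fails for general positive matrices. Replace $h^4KA^{-1}$ by the matrix with rows $(1,10)$ and $(20,200)$. The iteration then reduces to $s\mapsto e^{-s}+10e^{-20s}$. The derivative at the fixed point has modulus below $0.6$, yet the orbit of $0$ alternates between $[0,0.05]$ and $[4,\infty)$.

## 6 Numerical results

Table 2 compares the guaranteed ranges with the threshold on the coarsest grid. Its entries are approximations to two significant digits and are not used in any proof.

**Table 2.** Upper end of the range of $K$ given by each criterion, for $n=5$.

| | norm formulas of [1] | criterion of [6] | criterion (3) | threshold $K_*$ |
|---|---|---|---|---|
| CF | 8.3 | 21 | 31 | 45 |
| CC | 310 | 850 | 1100 | 1300 |

For CC with $n=99$, convergence at $K=386$ was observed in [1], although the norm criterion there does not apply. Theorems 5.4 and 5.5 prove convergence on that grid for every $0<K\le1303$.

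## 7 Conclusion

For the clamped-free and clamped-clamped matrices with $n\ge5$, the iteration (2) converges globally exactly when its Jacobian at the solution has spectral radius at most one. This happens exactly on an interval $0<K\le K_*$. The load $K_*$ is characterized by one scalar equation and bounded on both sides, but we have no closed formula for it. Two questions are left open: whether the 2-cycle for $K>K_*$ is unique, and whether the same theorem holds for the seven-diagonal matrices of [2].
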